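# Histograms of Associated Point Processes: Exact Conditions for Almost Sure Convergence on Nonembedded Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacob and Oliveira proved that the histogram estimator of a Radon–Nikodym derivative of mean measures converges almost surely, for associated samples and nonembedded partitions, when a series over the successive partitions converges. We determine how far this can be improved under their covariance assumption. Provided that some power of the terms of their series is summable, convergence at a point holds for all such samples if and only if a smaller series, built from the envelope of the cells, converges. Necessity is shown by associated sequences of Poisson processes. When only the times of change and regularly decreasing cell sizes are prescribed, we obtain a criterion without the proviso. For cells of size $n^{-\alpha}$ and polynomial times of change, the original series cannot be improved when $1/2\le\alpha<1$, and it is superfluous when $\alpha<1/2$. The main tool is a maximal inequality that uses second moments only.

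**AMS Mathematics Subject Classifications:** 62G05, 62G20, 60F15, 60G55.

**Key words:** association, point process, histogram, strong consistency, maximal inequality.

## 1. Introduction

Several estimation problems for point processes reduce to estimating the derivative $d\mu/d\nu$ of the means of two random measures. Histograms for this purpose were studied by Jacob and Oliveira [9] for independent samples and embedded partitions, and their mean square error by Oliveira [15]. Kernel estimators for associated samples were considered by Ferrieux [6]. In [10], Jacob and Oliveira dropped both independence and embedding. Suppose that the $k$th partition $\Pi_k$ comes into use at sample size $t_k$. Their Theorem 3.3 gives almost sure convergence at every point when a covariance bound holds, $t_{k+1}/t_k$ is bounded, the derivative is continuous and positive, and

$$\sum_k \frac1{t_k\min_{I\in\Pi_k}\nu(I)}<\infty. \tag{1}$$

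Condition (1) charges for every change of partition. For instance, it excludes a new partition at each observation, however large the cells. The usual way around such a restriction is an exponential inequality, as in Ioannides and Roussas [8] or the monograph [16], but this requires stronger assumptions on the tails and on the decay of the covariances. We know of no earlier result showing whether (1) is needed under the hypotheses of [10].

We show that it is partly needed, and we identify which part. Assume that the terms of (1), taken at the point of estimation, are summable to some power. Then the exact condition is obtained by replacing, within each dyadic range of sample sizes, a sum over the cells by their pointwise maximum (Theorem 3.1). When this condition fails, the histogram can be almost surely unbounded although every observation is a Poisson process (Theorem 4.2). For independent samples the maximum is taken over all the cells at once (Theorem 3.4).

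Section 5 treats cells of equal, regularly decreasing size and gives the exact condition on the sizes and the times of change alone. When it fails, divergence can occur at every point of $[0,1)$, with cells made of two intervals. That section also shows that the auxiliary summability assumption cannot be weakened as a condition on sizes and times.

Almost sure pointwise convergence of local averages of independent data is studied by Kozek, Leslie and Schuster [11]. Olshen [17] shows that it can fail because the cells do not differentiate integrals. In our examples the derivative is constant, so there is no bias. The failure comes from rare points that persist through many observations and are eventually caught by a moving cell.

## 2. Preliminaries

Let $B$ be a compact metric space and $\nu$ a finite Borel measure on $B$. A *sample* is a sequence of identically distributed pairs $(\xi_i,\eta_i)$ of nonnegative random measures on $B$, with $\mathbb E\xi_i=\nu$ and $\mathbb E\eta_i=\mu=f\nu$, where $f$ is continuous. It is *associated* if any two bounded nondecreasing measurable functions of finitely many of these measures have nonnegative covariance.

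We call a sample *admissible* if it is associated and satisfies the following condition.

**(C)** There is a constant $C$ such that, for $\zeta\in\{\xi,\eta\}$, all $n$ and all Borel sets $A,A'$,

$$\frac1n\sum_{i,l=1}^n\operatorname{Cov}(\zeta_i(A),\zeta_l(A'))\le C\,[\nu(A\cap A')+\nu(A)\nu(A')].$$

On a compact set this is the assumption of [10], namely domination by a measure satisfying their condition (M). As there, stationarity is not required. We put $C_1=C(1+\nu(B))$.

The $\Pi_k$ are always finite Borel partitions of $B$ into sets of positive measure, whose largest diameter and largest measure tend to zero. These are conditions (P1)–(P5) of [10], and they force $\nu$ to be nonatomic. Given integers $1=t_1<t_2<\cdots$, put $k(n)=k$ for $t_k\le n<t_{k+1}$. For $s\in B$, let $I_k=I_k(s)$ be the cell of $\Pi_k$ containing $s$, and let $\nu_k=\nu(I_k)$. The histogram is

$$f_n(s)=\frac{\sum_{i\le n}\eta_i(I_{k(n)})}{\sum_{i\le n}\xi_i(I_{k(n)})},$$

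with value zero if the denominator vanishes.

Let $\mathcal K_j=\{k(n):2^j\le n<2^{j+1}\}$. Let $K_j\le 2^j$ be its cardinality, and let $U_j(s)=\bigcup_{k\in\mathcal K_j}I_k$. Our criteria involve

$$u_j(s)=\frac1{2^j}\int_B\max_{k\in\mathcal K_j}\frac{\mathbf I_{I_k}}{\nu_k^2}\,d\nu,\qquad W(s)=\int_B w\,d\nu,\quad\text{where } w=\sup_k\frac{\mathbf I_{I_k}}{t_k\nu_k^2}.$$

The auxiliary assumption at $s$ is:

**(G)** $\sum_k(t_k\nu_k)^{-r}<\infty$ for some $r\ge1$.

It follows from (1). It also holds whenever $n\nu_{k(n)}\ge n^\delta$ for some $\delta>0$ and all large $n$. Since $k\in\mathcal K_j$ implies $t_k<2^{j+1}$, summing a geometric series gives

$$\sum_j\sum_{k\in\mathcal K_j}(2^j\nu_k)^{-r}\le2^{r+1}\sum_k(t_k\nu_k)^{-r}. \tag{2}$$

Bounding maxima by sums, we therefore have

$$W(s)\le\sum_ju_j(s)\le4\sum_k\frac1{t_k\nu_k}. \tag{3}$$

We need two known lemmas. The first goes back to Newman [13, 14]; see also [2] for part (a) and [3] for a stronger comparison than (b).

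**LEMMA 2.1.** *Let $X=(X_1,\dots,X_m)$ be associated and square integrable.*

*(a) If $|g(x)-g(y)|\le\sum_i\ell_i|x_i-y_i|$, and $g'$ satisfies the same inequality with constants $\ell'_i$, then*

$$\operatorname{Cov}(g(X),g'(X))\le\sum_{i,l}\ell_i\ell'_l\operatorname{Cov}(X_i,X_l).$$

*(b) If the $X_i^*$ are independent, $X_i^*$ has the law of $X_i$, and $\varphi$ is a bounded $C^2$ function with bounded derivatives, then*

$$\Big|\mathbb E\varphi\Big(\sum X_i\Big)-\mathbb E\varphi\Big(\sum X_i^*\Big)\Big|\le\|\varphi''\|_\infty\sum_{i<l}\operatorname{Cov}(X_i,X_l).$$

*Proof.* (a) Put $L=\sum\ell_ix_i$ and $L'=\sum\ell'_ix_i$. The functions $L\pm g$ and $L'\pm g'$ are nondecreasing. Add the inequalities $\operatorname{Cov}(L+g,L'-g')\ge0$ and $\operatorname{Cov}(L-g,L'+g')\ge0$.

(b) Let $U=X_1+\dots+X_{l-1}$, with the starred variables independent of $X$. For real $z$, Hoeffding's identity gives

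$$\mathbb E\varphi(U+X_l+z)-\mathbb E\varphi(U+X_l^*+z)=\iint\varphi''(x+y+z)\operatorname{Cov}(\mathbf I_{U>x},\mathbf I_{X_l>y})\,dx\,dy.$$

The covariance under the integral is nonnegative and integrates to $\operatorname{Cov}(U,X_l)$. Take $z=\sum_{i>l}X_i^*$ and sum over $l$. □

**LEMMA 2.2** [1, 7]. *Let $V_i\le\tau$ be finitely many independent variables with $\mathbb EV_i\le0$ and $\sum\mathbb EV_i^2\le\sigma^2$, where $\tau,\sigma>0$. Then, for $r>0$,*

$$\mathbb P\Big(\sum V_i\ge r\tau\Big)\le\Big(\frac{e\sigma^2}{r\tau^2}\Big)^r.$$

This is Markov's inequality applied to Bennett's bound $\mathbb Ee^{\lambda\sum V_i}\le\exp\{\sigma^2(e^{\lambda\tau}-1)/\tau^2\}$, with $e^{\lambda\tau}=1+r\tau^2/\sigma^2$.

## 3. Convergence of the Estimator

**THEOREM 3.1.** *Suppose that (G) holds at $s$. Then $f_n(s)\to f(s)$ almost surely for every admissible sample if and only if*

$$\sum_ju_j(s)<\infty. \tag{4}$$

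By (3), this contains Theorem 3.3 of [10], without the assumptions that $t_{k+1}/t_k$ is bounded and that $f$ is positive.

Necessity is proved in Section 4. Sufficiency rests on two lemmas: a maximal inequality for a fixed sample size, and a reduction to finitely many sample sizes in each dyadic range.

The idea of the first lemma is as follows. After truncation in space, only the off-diagonal term of (C) matters, and it contributes $O(1/N)$ to the probability of a deviation in each set. There are at most $N$ sets, so a union bound gives nothing. The expected number of deviations is nevertheless bounded. By association, there is then no deviation at all with probability bounded away from zero. As the maximum has small variance, this is enough.

**LEMMA 3.2.** *Let $N\ge1$, and let $H$ be an associated random measure such that, for all Borel sets $A,A'$,*

$$\operatorname{Cov}(H(A),H(A'))\le CN[\nu(A\cap A')+\nu(A)\nu(A')].$$

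*Let $A_1,\dots,A_K$, with $K\le N$, be Borel sets such that the numbers $a_k=N\nu(A_k)$ are positive and $\sum_ka_k^{-r}\le1$ for some $r\ge1$. Then, for $\varepsilon>0$,*

$$\mathbb P\Big(\max_k\frac{|H(A_k)-\mathbb EH(A_k)|}{a_k}>\varepsilon\Big)\le Du,\qquad u=\frac1N\int\max_k\frac{\mathbf I_{A_k}}{\nu(A_k)^2}\,d\nu,$$

*where $D$ depends only on $\varepsilon$, $r$, $C$ and $\nu(B)$.*

*Proof.* All constants below depend only on these four quantities. We may assume that $u$ is smaller than any given positive constant, since otherwise the bound is trivial. Note that $u\ge1/a_k$ for each $k$.

Let $\Delta$ range over the atoms of the partition of $\bigcup A_k$ generated by the $A_k$. Put

$$X_\Delta=H(\Delta)-\mathbb EH(\Delta),\qquad F_\Delta=\max_{k:\,\Delta\subset A_k}\frac1{a_k},\qquad Z_k=\frac1{a_k}\sum_{\Delta\subset A_k}X_\Delta,$$

and $M=\max_kZ_k$. It suffices to bound $\mathbb P(M>\varepsilon)$. Indeed, the argument also applies to the variables $-X_\Delta$, which are associated and have the same covariances.

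We have $N\sum F_\Delta^2\nu(\Delta)=u$. The function $M$ is Lipschitz in $X_\Delta$ with constant $F_\Delta$. Lemma 2.1(a) and the Cauchy–Schwarz inequality give

$$\operatorname{Var}M\le CN\Big[\sum F_\Delta^2\nu(\Delta)+\Big(\sum F_\Delta\nu(\Delta)\Big)^2\Big]\le C_1u. \tag{5}$$

Now set $\tau=\varepsilon/(4r)$ and

$$Y_\Delta=\min(X_\Delta,\tau/F_\Delta),\qquad Z_k'=\frac1{a_k}\sum_{\Delta\subset A_k}Y_\Delta.$$

Since $\operatorname{Var}X_\Delta\le C_1N\nu(\Delta)$, Chebyshev's inequality yields

$$\mathbb P(Y_\Delta\ne X_\Delta\text{ for some }\Delta)\le C_1u/\tau^2. \tag{6}$$

Fix $k$. The summands $Y_\Delta/a_k$ of $Z'_k$ are associated and bounded above by $\tau$. Their means are nonpositive, and their second moments add up to at most $C_1/a_k$. By Lemma 2.2, a sum of independent copies of them is at least $\varepsilon/4$ with probability at most $D_1a_k^{-r}$.

For distinct atoms, Lemma 2.1(a) gives

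$$\operatorname{Cov}(Y_\Delta,Y_{\Delta'})\le\operatorname{Cov}(X_\Delta,X_{\Delta'})\le CN\nu(\Delta)\nu(\Delta').$$

The covariances between distinct summands of $Z'_k$ therefore add up to at most $CN\nu(A_k)^2/a_k^2=C/N$. Apply Lemma 2.1(b) to a smooth $\varphi$ with $\mathbf I_{[\varepsilon/2,\infty)}\le\varphi\le\mathbf I_{[\varepsilon/4,\infty)}$. This gives

$$p_k:=\mathbb P(Z_k'\ge\varepsilon/2)\le D_1a_k^{-r}+D_2/N,$$

and hence $\sum_kp_k\le D_1+D_2$. Moreover $Z'_k\le Z_k$ and $\operatorname{Var}Z_k\le C_1/a_k\le C_1u$, so every $p_k$ is at most $1/2$ when $u$ is small.

The events $\{Z_k'<\varepsilon/2\}$ are decreasing in the variables $X_\Delta$. By association,

$$\mathbb P\Big(\max_kZ'_k<\varepsilon/2\Big)\ge\prod_k(1-p_k)\ge e^{-2(D_1+D_2)}=:2\pi_0.$$

Together with (6), this shows that $\mathbb P(M<\varepsilon/2)\ge\pi_0$ for small $u$.

Finally, if $M'$ is an independent copy of $M$, then

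$$\operatorname{Var}M=\tfrac12\mathbb E(M-M')^2\ge\frac{\varepsilon^2}4\,\mathbb P(M>\varepsilon)\,\mathbb P(M'<\varepsilon/2).$$

By (5), $\mathbb P(M>\varepsilon)\le4C_1u/(\varepsilon^2\pi_0)$. □

For $\zeta\in\{\xi,\eta\}$, write $H_n=\sum_{i\le n}\zeta_i$ and $\lambda=\mathbb E\zeta_1$, so that $\lambda\le b\nu$ with $b=\max(1,\sup f)$. Define

$$M_{j,N}=\max_{k\in\mathcal K_j}\frac{|H_N(I_k)-N\lambda(I_k)|}{N\nu_k}.$$

The next lemma is the monotonicity device of Etemadi [5].

**LEMMA 3.3.** *Suppose that $M_{j,y2^j}\to0$ almost surely as $j\to\infty$, for both choices of $\zeta$ and every dyadic rational $y\in[1,2]$. Then $f_n(s)\to f(s)$ almost surely.*

*Proof.* Fix an integer $p\ge 1$. For $j\ge p$, each $n\in[2^j,2^{j+1})$ lies between two consecutive numbers $N<N'$ of the form $2^j(1+l2^{-p})$, $0\le l\le2^p$. Since $H_N\le H_n\le H_{N'}$ and $N'-N\le2^{-p}n$, almost surely

$$\limsup_n\frac{|H_n(I_{k(n)})-n\lambda(I_{k(n)})|}{n\nu_{k(n)}}\le b\,2^{-p}.$$

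Let $p\to\infty$. It remains to note that $\mu(I_k)/\nu_k\to f(s)$, by continuity of $f$. □

*Proof of sufficiency in Theorem 3.1.* Take $N=y2^j$, and apply Lemma 3.2 to $H_N$ and the sets $I_k$, $k\in\mathcal K_j$. There are at most $2^j\le N$ of them. By (G) and (2), $\sum_{k\in\mathcal K_j}(N\nu_k)^{-r}\le1$ for large $j$. Thus $\mathbb P(M_{j,N}>\varepsilon)\le Du_j(s)$ for large $j$. The Borel–Cantelli lemma and Lemma 3.3 complete the proof. □

For comparison, we give the criterion for independent samples. The truncation in its proof is familiar from strong laws for weighted sums [4, 18].

**THEOREM 3.4.** *Suppose that (G) holds at $s$. Then $f_n(s)\to f(s)$ almost surely for every admissible sample of independent pairs if and only if $W(s)<\infty$.*

*Proof.* Necessity is part of Theorem 4.2. Suppose that $W(s)<\infty$, and put $T_i=\int\sqrt w\,d\zeta_i$. By (C) and monotone convergence, $\mathbb ET_1^2<\infty$. Hence $\max_{i\le n}T_i=o(\sqrt n)$ almost surely.

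Let $N=y2^j$ and $k\in\mathcal K_j$. The definition of $w$ gives $\zeta_i(I_k)\le T_i\nu_k\sqrt{t_k}\le T_i\nu_k\sqrt{2N}$. The variables

$$V_i=\frac{\zeta_i(I_k)-\lambda(I_k)}{N\nu_k},\qquad i\le N,$$

therefore satisfy $|V_i|\le T_i\sqrt{2/N}+b/N$. Almost surely, for large $j$, they all lie in $[-\tau,\tau]$, where $\tau=\varepsilon/r$.

By Lemma 2.2, each of the two sums $\sum_i\min(\pm V_i,\tau)$ exceeds $\varepsilon$ with probability $O((N\nu_k)^{-r})$. By (2), these bounds are summable over $j$ and $k\in\mathcal K_j$. So $M_{j,N}\to0$ almost surely, and Lemma 3.3 applies. □

## 4. Divergence of the Estimator

A *Poisson sample* will mean an admissible sample in which $\xi_i=\nu$ and each $\eta_i$ is a Poisson process with intensity $\nu$. Then $f=1$, and $f_n$ is the usual histogram of an intensity. By (C), $f_n(s)\to1$ in mean square as soon as $t_k\nu_k\to\infty$.

Our examples are variants of the infinite-server queue, in which a small proportion of the points remain present for many consecutive observations.

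**LEMMA 4.1.** *Consider countably many finite nonempty intervals $J_\gamma\subset\mathbb Z$ and Borel functions $\kappa_\gamma\ge0$ on $B$ such that*

$$\sum_{\gamma:\,i\in J_\gamma}|J_\gamma|\,\kappa_\gamma\le1\quad\text{for every }i. \tag{7}$$

*Let $P_\gamma$ and $P^0_i$ be independent Poisson processes with respective intensities $\kappa_\gamma\nu$ and $(1-\sum_{\gamma:\,i\in J_\gamma}\kappa_\gamma)\nu$. Then $\xi_i=\nu$ and $\eta_i=P_i^0+\sum_{\gamma:\,i\in J_\gamma}P_\gamma$ define a Poisson sample.*

*Proof.* By superposition, $\eta_i$ is Poisson with intensity $\nu$. All the $\eta_i$ are nondecreasing functions of one marked Poisson process. They are therefore associated, by the Harris–FKG inequality [12, Theorem 20.4]. Finally,

$$\sum_{l\ge1}\operatorname{Cov}(\eta_i(A),\eta_l(A'))\le\int_{A\cap A'}\Big(1+\sum_{\gamma:\,i\in J_\gamma}|J_\gamma|\kappa_\gamma\Big)d\nu\le2\nu(A\cap A').\qquad\square$$

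We call a point of $P_\gamma$ a *particle* with lifetime $J_\gamma$. If it lies in $I_{k(n)}$ and $J_\gamma\subset[1,n]$, it contributes $|J_\gamma|/(n\nu_{k(n)})$ to $f_n(s)$. We use two choices of lifetimes. Both satisfy (7), and in both the different generations are independent.

*Block scheme.* For some values of $j$, take a Borel function $L_j$, defined on a Borel subset of $B$, with values in $\{1,\dots,2^{j-1}\}$. For $x$ in its domain, cut $\lfloor2^{j-1}/L_j(x)\rfloor$ consecutive intervals $J$ of length $L_j(x)$ from $(2^{j-1},2^j]$. Put $\kappa_{j,J}(x)=1/L_j(x)$ for these intervals, and zero otherwise. The particles of generation $j$ have lifetimes in $[1,2^j]$. On the domain of $L_j$, their locations form a Poisson process with intensity at least

$$2^{j-2}L_j^{-2}\,\nu. \tag{8}$$

*Sliding scheme.* Take positive integers $L_m$ and Borel functions $\theta_m\ge0$ with $\sum\theta_m\le1$. Put $\kappa_{m,J}=\theta_mL_m^{-2}$ for every interval $J\subset\mathbb Z$ of length $L_m$. The resulting sample is strictly stationary. For $n\ge2L_m$, the particles of generation $m$ with lifetimes in $[1,n]$ have intensity at least

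$$\tfrac12\,n\,\theta_mL_m^{-2}\,\nu. \tag{9}$$

We shall repeatedly use the fact that a divergent series of nonnegative terms still diverges after division by a sequence that tends to infinity slowly enough.

**THEOREM 4.2.** *Suppose that $t_k\nu_k\to\infty$.*

*(a) If $\sum_ju_j(s)=\infty$, there is a Poisson sample for which $\limsup_nf_n(s)=\infty$ almost surely.*

*(b) If $W(s)=\infty$, this Poisson sample can be taken strictly stationary. There is then also an admissible sample of independent pairs, with $f=1$, for which $\limsup_nf_n(s)=\infty$ almost surely.*

*Proof.* (a) For $x\in U_j(s)$, let $\delta_j(x)=\min\{\nu_k:k\in\mathcal K_j,\ x\in I_k\}$. Then $u_j(s)=2^{-j}\int_{U_j(s)}\delta_j^{-2}\,d\nu$. Choose $R_j\to\infty$ so slowly that

$$\sum_j u_j(s)/R_j^2=\infty\quad\text{and}\quad R_j\max_{k\in\mathcal K_j}\nu_k\to0.$$

For large $j$, the function $L_j=\lceil R_j2^j\delta_j\rceil$ satisfies $L_j\le2R_j2^j\delta_j\le2^{j-1}$ on $U_j(s)$. Use it in the block scheme.

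By (8), the number of particles of generation $j$ is Poisson with mean at least $u_j(s)/(16R_j^2)$. By the second Borel–Cantelli lemma, infinitely many generations are nonempty almost surely. Given a particle of generation $j$ at $x$, choose $n\in[2^j,2^{j+1})$ with $x\in I_{k(n)}$ and $\nu_{k(n)}=\delta_j(x)$. Then

$$f_n(s)\ge\frac{L_j(x)}{n\,\delta_j(x)}\ge\frac{R_j}2.$$

(b) Each $x\ne s$ belongs to only finitely many $I_k$. Let $E_k\subset I_k\setminus\{s\}$ be the set where $w>0$ and the supremum defining $w$ is first attained at $k$. These sets are disjoint, and

$$\sum_k\frac{\nu(E_k)}{t_k\nu_k^2}=W(s)=\infty.$$

Choose $R_k\to\infty$ such that $R_k\nu_k\to0$ and this series still diverges after division by $R_k^2$. For large $k$, put $L_k=\lceil R_kt_k\nu_k\rceil$, so that $L_k\le2R_kt_k\nu_k\le t_k/2$. Use the sliding scheme with $\theta_k=\mathbf I_{E_k}$ for these $k$.

By (9), the number of particles of generation $k$ with lifetimes in $[1,t_k]$ has mean at least $\nu(E_k)/(8R_k^2t_k\nu_k^2)$. Almost surely, this number is nonzero for infinitely many $k$, and for each such $k$ we have $f_{t_k}(s)\ge R_k$.

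For the independent sample, keep $\xi_i=\nu$ and let the $\eta_i$ be independent copies of $P^0+\sum_kL_kP_k$. Here $P_k$ and $P^0$ are independent Poisson processes with intensities $\mathbf I_{E_k}L_k^{-2}\nu$ and $(1-\sum_k\mathbf I_{E_k}/L_k)\nu$, and $k$ ranges over the same large values. This sample is associated, has mean $\nu$, and satisfies (C) with $C=2$. The first $t_k$ copies of $P_k$ contain on average $t_k\nu(E_k)/L_k^2$ points, and the same argument applies. □

Since (G) implies $t_k\nu_k\to\infty$, the proofs of Theorems 3.1 and 3.4 are now complete.

## 5. Cells of Prescribed Size

In practice the size of the cells and the times of change are often fixed before the cells themselves. Let $B=[0,1]$, with $\nu$ the Lebesgue measure. A *schedule* consists of the times $t_k$ and nondecreasing positive integers $q_k\to\infty$. Writing $h_n=1/q_{k(n)}$, we require that

$$nh_n\to\infty\quad\text{and}\quad h_n\le c\,h_{2n}\ \text{ for some constant }c\ge1.$$

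A sequence of partitions *follows* the schedule if $\Pi_k$ has $q_k$ cells, each of measure $1/q_k$. Put

$$\bar h_j=h_{2^j},\qquad a_j=2^j\bar h_j,\qquad v_j=\frac{\min(K_j,1/\bar h_j)}{a_j}.$$

For $k\in\mathcal K_j$ we have $\bar h_j/c\le\nu_k\le\bar h_j$. Hence

$$\frac1{a_j}\le u_j(s)\le\frac{c^2\,\nu(U_j(s))}{2^j\bar h_j^2}\le c^2v_j. \tag{10}$$

The following theorem does not assume (G).

**THEOREM 5.1.** *Let a schedule be given.*

*(a) If $\sum v_j<\infty$, then $f_n(s)\to f(s)$ almost surely for every sequence of partitions following the schedule, every admissible sample and every $s$.*

*(b) If $\sum v_j=\infty$, there are a Poisson sample and partitions following the schedule, whose cells are unions of at most two intervals, such that*

$$\mathbb P\big(\limsup_nf_n(s)=\infty\big)=1\quad\text{for every }s\in[0,1).$$

*If $(v_j)$ is unbounded, the sample can be taken strictly stationary.*

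*Proof.* (a) Condition (4) follows from (10). If $K_j\le1/\bar h_j$, then $K_j/a_j^3=v_j/a_j^2$. Otherwise, $K_j/a_j^3\le2^j/a_j^3=v_j/a_j$. Therefore

$$\sum_k(t_k\nu_k)^{-3}\le c^3\sum_jK_j/a_j^3<\infty.$$

So (G) holds, and Theorem 3.1 applies.

(b) For integers $1\le d\le q$, define a partition $\Pi(q,d)$ as follows. Cut $[0,1)$ into $2q$ half-open intervals of equal length, and arrange them from the left in groups of $2d$. Within each full group, pair the $l$th interval with the $(l+d)$th, for $l\le d$. Pair the remaining intervals consecutively, and attach the point $1$ to the last interval.

The cells have measure $1/q$ and diameter at most $d/q$. If $s<1-d/q$, the cell containing $s$ includes a *partner interval* of length $1/(2q)$, whose points are at distance between $(d-1)/(2q)$ and $(d+1)/(2q)$ from $s$.

Choose $\varepsilon_j\to0$ in $(0,1/5]$ and $R_j\to\infty$ so slowly that

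$$R_j\bar h_j\to0\quad\text{and}\quad\sum_j\varepsilon_jv_j/R_j^2=\infty.$$

Let $m_j=\lceil\varepsilon_j\min(K_j,1/\bar h_j)\rceil\le K_j$. Exactly $K_j-1$ indices $k$ satisfy $2^j<t_k<2^{j+1}$. For the $l$th of them, $1\le l<m_j$, take

$$\Pi_k=\Pi(q_k,d),\qquad d=\lceil4lq_k\bar h_j\rceil.$$

Here $d/q_k\le5l\bar h_j\le5\varepsilon_j$. For all other $k$, take $\Pi_k=\Pi(q_k,1)$. The diameters of the cells tend to zero.

Fix $s<1$, and let $j$ be large. The $l$th partner interval lies at distances between $(2l-\frac12)\bar h_j$ and $(2l+1)\bar h_j$ from $s$. These $m_j-1$ intervals are therefore disjoint, and each has length at least $\bar h_j/(2c)$. Since also $\nu(U_j(s))\ge\bar h_j/c$, we get $\nu(U_j(s))\ge m_j\bar h_j/(4c)$. It follows that

$$\frac{2^j\,\nu(U_j(s))}{a_j^2}\ge\frac{\varepsilon_jv_j}{4c}. \tag{11}$$

For large $j$, use the block scheme with the constant function $L_j=\lceil R_ja_j\rceil\le2R_ja_j\le2^{j-1}$ on all of $B$. This sample does not depend on $s$. By (8) and (11), the number of particles of generation $j$ in $U_j(s)$ has mean at least $\varepsilon_jv_j/(64cR_j^2)$. Almost surely there is such a particle for infinitely many $j$. Each one gives $f_n(s)\ge R_j/2$ for some $n\in[2^j,2^{j+1})$.

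If $(v_j)$ is unbounded, choose $\varepsilon_j$ and $R_j$ so that $\varepsilon_jv_j/R_j^2$ is also unbounded. Pick large indices $j_1<j_2<\cdots$ such that this ratio is at least $2^m$ at $j_m$. Use the sliding scheme with lengths $L_{j_m}$ and $\theta_m=2^{-m}$. By (9) and (11), for large $m$, the number of particles of generation $m$ in $U_{j_m}(s)$ with lifetimes in $[1,2^{j_m}]$ has mean at least $1/(32c)$. We conclude as before. □

**COROLLARY 5.2.** *Let $t_k=\lceil k^\beta\rceil$ and $q_k=\lceil t_k^\alpha\rceil$, where $\beta\ge1$ and $0<\alpha<1$. Almost sure convergence holds at every point, for all partitions following this schedule and all admissible samples, if and only if*

$$\alpha<\tfrac12\quad\text{or}\quad\beta(1-\alpha)>1.$$

*If $\alpha>1/2$ and $\beta(1-\alpha)<1$, it fails for a strictly stationary Poisson sample.*

*Proof.* Here $K_j\asymp2^{j/\beta}$ and $\bar h_j\asymp2^{-j\alpha}$. Thus $v_j\asymp2^{j(\min(1/\beta,\alpha)+\alpha-1)}$, and Theorem 5.1 applies. □

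For these schedules, (1) is exactly the inequality $\beta(1-\alpha)>1$. So (1) is necessary when $\alpha\ge1/2$ and superfluous when $\alpha<1/2$.

The geometry of the cells matters. If they are single intervals, then $\nu(U_j(s))\le2\bar h_j$, and Theorem 3.1 gives convergence for all $\alpha<1$ and all $\beta\ge1$.

Dependence also matters. For $\alpha=1/2$ the function $w$ is bounded, so independent admissible samples always converge, by Theorem 3.4. Associated ones need not converge when $\beta\le2$.

For a general schedule with a new partition at each observation, the criterion of Theorem 5.1 becomes $\sum_n(nh_n)^{-2}<\infty$.

It remains to examine (G), which for a schedule depends neither on the partitions nor on $s$. By (10), condition (4) can hold only if $\sum1/a_j<\infty$. Among such schedules, the next result shows that (G) describes exactly those for which (4) always implies convergence.

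**THEOREM 5.3.** *Suppose that a schedule satisfies $\sum1/a_j<\infty$ but not (G). Then there are partitions following it, with $\sum_ju_j(0)<\infty$, and a Poisson sample for which $\limsup_nf_n(0)=\infty$ almost surely.*

*Proof.* For every $r\ge1$, we have $K_j>a_j^r$ for infinitely many $j$. Otherwise (G) would hold with exponent $r+1$.

For $m\ge1$, put $p=8^m/2$ and $\theta=4^{-m-1}$. Choose an increasing sequence of indices $j=j_m$ such that

$$K_j>a_j^{2p}\quad\text{and}\quad a_j\ge\max(2cp,1/\theta).$$

Let $\rho_m=2^{-m}a_j\bar h_j$. Since $2^j\ge K_j$, we have $\rho_m\le a_j^2/2^j\le1/a_j$, so $\rho_m\to0$. Cut $[0,\rho_m)$ into $Q=\lceil cpa_j\rceil\le a_j^2$ equal intervals. Each has length at most $\bar h_j/(cp)$.

As $Q^p<K_j$, we can assign to each $p$-tuple of these intervals its own index $k$ with $2^j<t_k<2^{j+1}$. Let $I_k(0)$ be the union of the $p$ intervals and an interval $[0,y]$, with $y\le\bar h_j$ chosen to make the total measure $1/q_k$. For all unassigned $k$, let $I_k(0)=[0,1/q_k)$. In each case, cut the complement from left to right into sets of measure $1/q_k$. These sets have diameter at most $2/q_k$.

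The set $U_j(0)$ is covered by $[0,\bar h_j]$, by $I_{k(2^j)}(0)$ and, if $j=j_m$, by $[0,\rho_m)$. So (10) gives

$$\sum_ju_j(0)\le c^2\Big(\sum_j\frac2{a_j}+\sum_m2^{-m}\Big)<\infty.$$

For $j=j_m$, use the block scheme with $L_j=\lceil\theta a_j\rceil\le2\theta a_j\le2^{j-1}$ on $[0,\rho_m)$. By (8), the number of particles of this generation is Poisson with mean at least

$$\frac{2^j\rho_m}{16\,\theta^2a_j^2}=8^m=2p.$$

There are thus at least $p$ particles with probability tending to one, and hence almost surely for infinitely many $m$. Any $p$ of them lie in one of the assigned cells $I_k(0)$. For that $k$,

$$f_{t_k}(0)\ge\frac{pL_j}{2a_j}\ge\frac{p\theta}2=\frac{2^m}{16}.\qquad\square$$

One case is not settled here. Under (G), Theorems 3.1 and 4.2 decide convergence for the smaller class of *stationary* admissible samples except when $W(s)<\infty$ and $\sum_ju_j(s)=\infty$. In that case our counterexample is not stationary, and we do not know whether a stationary one exists.
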